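# An Anomalous Regret Exponent for Bayesian Risk Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian risk Markov decision process (BR-MDP) applies a risk functional, such as conditional value-at-risk (CVaR), to each successive posterior of an unknown parameter. It is meant to lie between Bayesian and worst-case planning. We determine where it lies, as measured by the cost of learning. Our setting is a finite MDP with positive transition probabilities and generic costs, driven by observed i.i.d. noise from a smooth finite exponential family with a conjugate-type prior. If no policy is optimal for all parameters, the least nested risk of regret over $T$ stages has exact order $T^\gamma$. For CVaR, the exponent solves an explicit equation, depends only on the confidence level, and takes every value in $(0,1/2)$. On the same instances, static CVaR gives order $\log T$ and the worst case gives order $\sqrt T$. For the original total-cost objective, we prove that a plug-in policy is within $O(T^\gamma)$ of optimal, and that this order is attained on an example.

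## 1 Introduction

When the parameters of a Markov decision process (MDP) are estimated from data, the planner must decide how much weight to give to unfavorable values. A Bayesian averages over them, and a robust planner takes the worst. Lin, Ren and Zhou [1] proposed the BR-MDP as a compromise. It evaluates the cost-to-go by a risk functional of the current posterior, and it nests these evaluations to obtain time consistency. How conservative is the resulting criterion?

Regret offers a scale on which to answer. With finitely many actions and observed noise, Bayesian regret typically grows like $\log T$ and worst-case regret like $\sqrt T$. Both come from parameters near a decision boundary, where the optimal action changes. After $t$ observations, the action is still in doubt for parameters within about $t^{-1/2}$ of the boundary. A Bayesian gives this set weight of order $t^{-1/2}$, and a robust planner gives it weight one. Static CVaR multiplies probabilities by at most a constant, so it keeps the Bayesian rate.

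We show that nested CVaR gives this doubt a weight of order $t^{-\nu/2}$, where $\nu\in(0,1)$ is the unique root of
$$
\int_0^\infty x^{-\nu}(x-2\kappa)\,e^{-(x-2\kappa)^2/2}\,dx=0 \tag{1}
$$
and $\kappa$ is the CVaR of a standard normal variable. The resulting regret exponent is
$$
\gamma=(1-\nu)/2 .
$$
At confidence level $0.4$, which is used in the experiments of [1], $\gamma\approx0.36$. At level $0.9$, $\gamma\approx0.499$. At customary levels the growth rate is thus almost that of the worst case.

Our contributions hold for finite MDPs with positive transitions, generic costs and exponential-family noise (Assumptions 1–3 below).

1. We prove matching upper and lower bounds of order $T^\gamma$ on the optimal nested risk of regret, whenever the optimal policy depends on the parameter. The exponent is the same for every such MDP, dimension and prior.
2. We address the lack of an approximation guarantee, which [1] lists as a limitation. A plug-in policy has gap $O(T^\gamma)$ for the total-cost objective of [1], and the exponent cannot be improved for this policy.
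3. We show that lowering the confidence level very slowly restores the logarithmic rate while keeping the nested form.

## 2 Related Literature

Wu, Zhu and Zhou [2] derive the large-sample risk premium of single-stage Bayesian risk optimization. Ma, Chen and Xu [3] generalize BR-MDPs and prove convergence of values and policies as data accumulate. The closest asymptotic result is due to Wang and Zhou [4]. They prove asymptotic normality, with a bias proportional to the same constant $\kappa$, when the posterior is held fixed inside the Bellman equation. They also bound the regret of posterior sampling schemes. The episodic methods of [5, 6] likewise freeze the posterior during planning. Our exponent arises from updating the posterior inside the nested risk.

Nested risk measures and their relation to static ones are studied in [7, 8]. Benyamine et al. [9] characterize the static law-invariant criteria that admit dynamic programming. The contrast between polylogarithmic Bayesian regret and square-root minimax regret is classical [10, 11]. Bongole et al. [12] study a static CVaR of regret under the least favorable prior. We know of no earlier result that identifies an intermediate exponent for nested Bayesian risk.

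Our method draws on three ideas from probability. Iterated risk measures converge to diffusions with uncertain drift [13, 14], and in [14] the extremal drift points toward the target set, as it does here. Controlled martingales reach a point with probabilities that obey anomalous power laws [15, 16], and from that literature we take the use of a self-similar eigenfunction as a test function. Finally, (1) is the equation for the exponent with which Brownian motion stays above the curve $-2\kappa\sqrt t$. Such square-root boundary problems go back to Breiman [17] and Uchiyama [18]. Our proofs do not rely on the theorems of [13–18].

## 3 Preliminaries and Problem Formulation

### 3.1 Preliminaries: risk functionals and conjugate families

Let $\rho$ be a law-invariant coherent risk functional on integrable random variables. Thus $\rho$ is monotone, subadditive, positively homogeneous, and commutes with adding constants. We require that, for some $K$,
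$$
\mathbb EX\le\rho(X)\le K\,\mathbb E|X|. \tag{2}
$$
Put $\kappa=\rho(Z)$ with $Z$ standard normal. CVaR at level $\alpha\in(0,1)$ satisfies (2) with $K=1/(1-\alpha)$, and its $\kappa$ increases from $0$ to $\infty$ with $\alpha$. Spectral risk measures with bounded spectrum also qualify.

Let $\Xi\subset\mathbb R^d$ be finite, with a full-dimensional convex hull $\Theta$. Consider the exponential family $f_0(\xi)e^{\langle\eta,\xi\rangle-\Lambda(\eta)}$, where $f_0>0$. We index it by its mean $\theta=\nabla\Lambda(\eta)\in\operatorname{int}\Theta$, and write $f(\cdot;\theta)$, $\mathbb E_\theta$ and $\Sigma(\theta)$ for the law, expectation and covariance. *Smooth* means $C^\infty$ on a neighborhood of $\Theta$.

**Assumption 1.** Each $f(\xi;\cdot)$ extends to a smooth function. Given $\theta$, the variables $\xi_0,\xi_1,\dots$ are i.i.d. with law $f(\cdot;\theta)$. The prior is
$$
\mu_0\propto q(\theta)\,e^{n_0(\langle m_0,\eta\rangle-\Lambda(\eta))}\,d\eta ,
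$$
where $n_0>0$, $m_0\in\operatorname{int}\Theta$, and $q$ is positive and Lipschitz on $\Theta$.

The choice $q=1$ gives the conjugate priors of [19]. Examples are Bernoulli noise with a Beta prior, categorical noise with a Dirichlet prior, and truncated Poisson noise with its conjugate prior. The posterior $\mu_t$ has the same form as $\mu_0$, with
$$
n_t=n_0+t,\qquad m_{t+1}=m_t+\frac{\xi_t-m_t}{n_t+1}. \tag{3}
$$

For a function $X$ of $\xi_t$ and the past, define
$$
\mathcal R_t[X]=\rho_{\mu_t}\Big(\sum_\xi f(\xi;\theta)X(\xi)\Big),
$$
where $\rho_{\mu_t}$ treats $\theta$ as having law $\mu_t$. For a function $X$ of $\xi_0,\dots,\xi_{t-1}$ and $r\le t$, its *nested risk* at stage $r$ is
$$
\mathcal E_r[X]=\mathcal R_r[\cdots\mathcal R_{t-1}[X]\cdots].
$$
These operators inherit the four properties of $\rho$. By (2), they dominate the Bayesian conditional expectation.

### 3.2 BR-MDPs and their regret

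The state space $\mathcal S$ and action space $\mathcal A$ are finite. At stage $t$, a policy $\pi$ selects $a_t$ as a function of the history $\mathcal F_t$. Then $\xi_t$ is observed, the cost $\mathcal C(s_t,a_t,\xi_t)$ is paid, and $s_{t+1}$ is drawn from a known kernel $P(\cdot\mid s_t,a_t,\xi_t)$. This is the state equation of [1] with an extra noise coordinate of known law.

**Assumption 2.** There is $\delta>0$ such that $P(s'\mid s,a,\xi)\ge\delta$ for all arguments.

Single-state problems satisfy this automatically. The BR-MDP objective is $J^\pi_0$, where $J_T^\pi=\mathcal C_T(s_T)$ for a fixed terminal cost function and
$$
J_t^\pi=\rho_{\mu_t}\big(\mathbb E_\theta[\mathcal C(s_t,a_t,\xi_t)+J^\pi_{t+1}\mid\mathcal F_t]\big).
$$
As in [1], the optimal values satisfy $V^*_t(s,m_t)=\min_aQ_t(s,a,m_t)$, with
$$
Q_t(s,a,m_t)=\mathcal R_t\Big[\mathcal C(s,a,\xi_t)+\sum_{s'}P(s'\mid s,a,\xi_t)V^*_{t+1}(s',m_{t+1})\Big]. \tag{4}
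$$

Regret is defined through the average-cost problem with known $\theta$ [20, Chapter 8]. A decision rule $\phi:\mathcal S\to\mathcal A$ has a gain $\lambda^\phi(\theta)$ and a bias $w^\phi(\cdot,\theta)$, normalized to vanish at a fixed state. Its *advantage functions* are
$$
h_{\phi,s,a}(\theta)=\mathbb E_\theta\Big[\mathcal C(s,a,\xi)+\sum_{s'}P(s'\mid s,a,\xi)w^\phi(s',\theta)\Big]-\lambda^\phi(\theta)-w^\phi(s,\theta).
$$
They are smooth, because the gain and bias solve a nonsingular linear system. The rule $\phi$ is optimal at $\theta$ exactly when all its advantages are nonnegative. For any such rule, put
$$
\lambda(\theta)=\lambda^\phi(\theta),\qquad w(s,\theta)=w^\phi(s,\theta),\qquad \Delta(s,a,\theta)=h_{\phi,s,a}(\theta)\ge0 .
$$
By Assumption 2, the Bellman operator contracts the span seminorm $\operatorname{sp}(v)=\max v-\min v$ by the factor $1-\delta$. Hence $\lambda$, $w$ and $\Delta$ do not depend on the choice of optimal rule, and they are Lipschitz in $\theta$.

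The regret at $\theta$ is
$$
\operatorname{Reg}_T(\pi,\theta)=\mathbb E_\theta\sum_{t<T}\Delta(s_t,a_t,\theta).
$$
By telescoping, it differs by a bounded amount from the expected total cost minus $T\lambda(\theta)$. The static criterion is $\rho_{\mu_0}(\operatorname{Reg}_T(\pi,\theta))$. Its time-consistent counterpart is the BR-MDP with stage cost $\Delta$. That is, $\operatorname{NReg}_T(\pi)=N_0$, where $N_T=0$ and
$$
N_t=\rho_{\mu_t}\big(\Delta(s_t,a_t,\theta)+\mathbb E_\theta[N_{t+1}\mid\mathcal F_t]\big). \tag{5}
$$
Both criteria equal the Bayesian regret when $\rho$ is the expectation.

### 3.3 Regular decision boundaries

For a smooth function $h$, let $\sigma_h^2=\nabla h^\top\Sigma\nabla h$. We call $h$ *regular* if $\sigma_h^2>0$ at each of its zeros in $\Theta$. Let $\mathcal H$ be the finite family of advantages $h_{\phi,s,a}$ with $a\ne\phi(s)$.

**Assumption 3.** Every $h\in\mathcal H$ is regular.

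**Proposition 3.1 (Genericity).** *Under Assumptions 1 and 2, for Lebesgue-almost every $u\in\mathbb R^{\mathcal S\times\mathcal A}$, the costs $\mathcal C(s,a,\xi)+u(s,a)$ satisfy Assumption 3.*

Constants $c,C>0$ may depend on the instance, on $\rho$, and on fixed auxiliary objects. They never depend on the stage, horizon, history or policy. We write $\asymp$ for equality up to such constants for all large $t$ or $T$.

## 4 The Exact Rate of Learning in BR-MDPs

We first compute the nested risk of remaining near a decision boundary, and then derive the regret and approximation bounds. Proofs are in Appendix B.

The following picture motivates the argument. Let $y$ be the signed distance from $m_t$ to the boundary, in posterior standard deviations. In logarithmic time, $y$ diffuses and has outward drift $y/2$, because the posterior shrinks. The risk functional acts as an adversary who can add a drift of size $\kappa$. In these units its strength never decays, so it gains a constant factor each time the sample size doubles. The relevant operator is
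$$
\mathcal LF=\tfrac12F''+\tfrac y2F'+\kappa|F'| .
$$

### 4.1 The exponent as a nonlinear eigenvalue

Call $F:\mathbb R\to(0,\infty)$ *admissible* if it is $C^2$ with locally Lipschitz $F''$, and, almost everywhere,
$$
F(y)\le Ce^{-y^2/4},\qquad |F^{(j)}(y)|\le C(1+|y|)^jF(y)\quad(j=1,2,3).
$$

**Proposition 4.1 (Eigenfunction).** *For $\kappa>0$, equation (1) has a unique root $\nu\in(0,1)$. The map $\kappa\mapsto\nu$ is a decreasing bijection from $(0,\infty)$ onto $(0,1)$. The function*
$$
\psi(y)=\int_0^\infty x^{-\nu}e^{-(x+|y|-2\kappa)^2/2}\,dx
$$
*is admissible, decreases in $|y|$, and satisfies $\mathcal L\psi=-\frac\nu2\psi$.*

For $\kappa=0$ we set $\nu=1$ and $\psi(y)=e^{-y^2/2}$, which has the same three properties.

### 4.2 Persistence near a decision boundary

Given a regular $h$, define
$$
H=\frac{h}{\sqrt{\sigma_h^2+h^2}},\qquad y_t=y_t^h=\sqrt{n_t}\,H(m_t),\qquad \chi(y)=\frac1{1+y^2}.
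$$
By regularity and compactness, $H$ is smooth and $c|h|\le|H|\le C|h|$ on $\Theta$.

**Proposition 4.2 (One-stage expansion).** *Suppose Assumption 1 holds. Let $h$ be regular, $F$ admissible, and $\omega\ge0$ smooth. With $n=n_t$, uniformly over histories,*
$$
\mathcal R_t[F(y_{t+1})\omega(m_{t+1})]=\omega(m_t)\Big(F+\frac{\mathcal LF}n\Big)(y_t)+O\big(n^{-5/4}F(y_t)+n^{-3}\big). \tag{6}
$$
*For all large $t$,*
$$
\mathcal R_t[\chi(y_{t+1})]\le\Big(1-\frac3{4n}\Big)\chi(y_t)+\frac CnF(y_t). \tag{7}
$$

The errors in (6) are summable. This lets us determine the rate up to constants, with no loss in the exponent.

**Theorem 4.3.** *Suppose Assumption 1 holds, and let $h$ be regular with a zero in $\operatorname{int}\Theta$. For every $L>0$,*
$$
\mathcal E_0\big[\mathbf 1\{|h(m_t)|\le Ln_t^{-1/2}\}\big]\asymp t^{-\nu/2}.
$$

Taking $\rho=\mathbb E$ shows that the same event has Bayesian probability of order $t^{-1/2}$. Up to constants, nesting raises this probability to the power $\nu$. In particular, when $\kappa>0$, no constant multiple of a static CVaR at a fixed level below one dominates the nested risk over all horizons.

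### 4.3 Regret and the plug-in policy

All our upper bounds use the following policy $\hat\pi$. It solves one ordinary MDP per stage and needs neither $T$ nor $\rho$.

> **Algorithm 1: Plug-in policy.** For $t=0,1,\dots$:
>
> 1. Compute a decision rule $\phi_t$ that is average-cost optimal at $\theta=m_t$, with a fixed rule for ties.
> 2. Play $a_t=\phi_t(s_t)$ and observe $\xi_t$ and $s_{t+1}$.
> 3. Update $m_{t+1}$ by (3).

If one decision rule is optimal for every $\theta$, it has zero regret. Our main theorem covers every other instance in the class.

**Theorem 4.4.** *Suppose Assumptions 1–3 hold, $\kappa>0$, and no decision rule is optimal for every $\theta\in\Theta$. Let $\gamma=(1-\nu)/2\in(0,1/2)$. Then*

1. $\min_\pi\operatorname{NReg}_T(\pi)\asymp T^\gamma$;
2. $\min_\pi\rho_{\mu_0}(\operatorname{Reg}_T(\pi,\theta))\asymp\log T$;
3. $\min_\pi\max_\theta\operatorname{Reg}_T(\pi,\theta)\asymp\sqrt T$.

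*The policy $\hat\pi$ attains all three orders.*

Parts 2 and 3 are of classical type and are included for comparison on the same instances. Parts 1 and 2 use the same risk functional. Passing to the time-consistent form therefore multiplies the assessed cost of learning by a factor of order $T^\gamma/\log T$.

### 4.4 The optimality gap for total cost

Exact dynamic programming for (4) ranges over all reachable posteriors. For categorical noise there are of order $T^{|\Xi|}$ of them. The same exponent measures what Algorithm 1 loses by avoiding this computation.

**Theorem 4.5.** *Let $\kappa>0$.*

1. *Under Assumptions 1–3, $\;0\le J_0^{\hat\pi}-V_0^*(s_0,m_0)\le CT^\gamma$.*
2. *Consider the single-state problem with $\Xi=\{-1,1\}$, a uniform prior, actions $\{-1,0,1\}$, stage cost $-a\xi$ and zero terminal cost. It satisfies Assumptions 1–3. With ties broken toward $a=1$, its gap satisfies $J_0^{\hat\pi}-V_0^*\asymp T^\gamma$.*

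Polynomial growth can be avoided by letting the risk aversion decay.

**Proposition 4.6 (Varying risk levels).** *Suppose Assumptions 1–3 hold, and stage $t$ uses a functional $\rho_t$ as in Section 3.1, with a common $K$. Put $\kappa_t=\rho_t(Z)$. For $T\ge2$, both $\operatorname{NReg}_T(\hat\pi)$ and $J_0^{\hat\pi}-V_0^*$ are at most*
$$
C\log T\cdot\exp\Big(C\sum_{t<T}\kappa_t/n_t\Big).
$$

For CVaR, $\kappa=O(\alpha\sqrt{\log(1/\alpha)})$ as $\alpha\to0$. The slow schedule $\alpha_t=(\log(t+3))^{-2}$ therefore already gives $O(\log T)$.

## 5 Numerical illustration

In the gambler's problem of [1], $\xi\in\{2,-1\}$, the bet is $a\in\{0,1,2,3,5\}$, and the cost is $-a\xi$. Take a Beta prior on the winning rate and impose no wealth constraint. Every $h\in\mathcal H$ is then a nonzero multiple of $\theta=\mathbb E_\theta\xi\in[-1,2]$, so Theorem 4.4 applies.

To evaluate the exponent, expand $e^{2\kappa x}$ in (1). The equation becomes
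$$
I_1=\nu\sum_{j\ge1}\frac{(2\kappa)^j}{j!}I_{j-1},\qquad I_j=2^{(j-\nu-1)/2}\,\Gamma\Big(\frac{j-\nu+1}2\Big).
$$
The table gives approximate solutions. No simulation is involved, and no proof uses these values.

| CVaR level $\alpha$ | 0.1 | 0.4 | 0.5 | 0.9 |
|---|---|---|---|---|
| $\kappa$ | 0.195 | 0.644 | 0.798 | 1.755 |
| Persistence exponent $\nu$ | 0.72 | 0.28 | 0.18 | 0.003 |
| Regret exponent $\gamma$ | 0.14 | 0.36 | 0.41 | 0.499 |

Most of the passage from the Bayesian rate to the worst-case rate occurs below $\alpha=1/2$.

## 6 Conclusion

Under Assumptions 1–3, the confidence level of a BR-MDP sets the exponent of its nested regret. Equation (1) gives that exponent, which also governs the optimality gap of plug-in control.

The results have limits. The constants depend on the instance, the prior must be continuous, and the observations cannot depend on the actions. The gap bound concerns Algorithm 1 and says nothing about the $\alpha$-function approximation of [1]. Its sharpness is shown on one example, whereas the regret lower bound holds throughout the class. It remains open to find the exponent when the controller chooses what to observe.

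## A Nomenclature

- $n_t,m_t$: sample size and center of the posterior $\mu_t$.
- $\mathcal R_t,\mathcal E_r$: one-stage and nested risk operators.
- $\kappa,\nu,\gamma$: Gaussian risk, persistence exponent and regret exponent.
- $\mathcal H,\Delta$: advantage functions and stage regret.
- $y_t^h$: standardized distance from $m_t$ to $\{h=0\}$.
- $\psi,\chi$: the eigenfunction and the function $(1+y^2)^{-1}$.
- $W_1$: Wasserstein distance of order one.

## B Proof details

### B.1 Proof of Proposition 3.1

We use the standard description of the closure of a finite exponential family [21]. If $\theta$ lies in the relative interior of a face of $\Theta$, then the support of $f(\cdot;\theta)$ consists of all points of $\Xi$ in that face. The range of $\Sigma(\theta)$ is therefore the direction space of the face. So $h$ is regular exactly when $0$ is a regular value of its restriction to the relative interior of every face. At a vertex this means $h\ne0$.

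For $a\ne\phi(s)$, changing $u(s,a)$ leaves $\lambda^\phi$ and $w^\phi$ unchanged and shifts $h_{\phi,s,a}$ by the same amount. By Sard's theorem, almost every shift makes this function regular. Fubini's theorem and the finiteness of $\mathcal H$ complete the proof. ∎

### B.2 Proof of Proposition 4.1

Let $M(\nu,\kappa)$ be the mean of the density proportional to $x^{-\nu}e^{-(x-2\kappa)^2/2}$ on $(0,\infty)$. Equation (1) says $M=2\kappa$. We have $\partial_\nu M=-\operatorname{Cov}(x,\log x)<0$. Also $M(0,\kappa)>2\kappa$, and $M\to0$ as $\nu\uparrow1$ because the normalizing integral diverges at zero. Hence the root exists and is unique.

For any $\nu\in(0,1)$, put $g=e^{-(x+z)^2/2}$ and $\Psi(z)=\int_0^\infty x^{-\nu}g\,dx$. Since $g_{zz}+zg_z=-\partial_x(xg)$, integration by parts gives
$$
\Psi''+z\Psi'=-\nu\Psi. \tag{8}
$$
Thus $e^{z^2/2}\Psi'$ is strictly decreasing. Moreover $\Psi'(0)<0$ and $\Psi(-\infty)=0$. So $\Psi'$ has exactly one zero, which is negative, and changes sign there from positive to negative.

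The sign of $\Psi'(-2\kappa)$ is that of $2\kappa-M(\nu,\kappa)$. Each $\nu$ is therefore the root for exactly one $\kappa>0$. For $\kappa'>\kappa$ we get $M(\nu,\kappa')<2\kappa'$, so the root for $\kappa'$ is smaller. This proves the claim about the bijection.

Now let $\nu$ be the root, so that $\psi(y)=\Psi(|y|-2\kappa)$ and $\Psi'(-2\kappa)=0$. Then $\psi$ decreases in $|y|$ and is $C^2$ with locally Lipschitz second derivative. For $y\ge0$, (8) gives
$$
\mathcal L\psi=\tfrac12\big(\psi''+(y-2\kappa)\psi'\big)=-\tfrac\nu2\psi ,
$$
and symmetry covers $y<0$.

Finally, $-\Psi'/\Psi=z+\bar x(z)$, where $\bar x(z)$ is the mean of the density proportional to $x^{-\nu}e^{-xz-x^2/2}$. This mean is positive, decreases in $z$, and equals $2\kappa$ at $z=-2\kappa$. Hence
$$
y-2\kappa\le-\psi'(y)/\psi(y)\le y\qquad(y\ge0).
$$
This gives the required bounds on $\psi$ and $\psi'$. Equation (8) and its derivative give those on $\psi''$ and $\psi'''$. ∎

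### B.3 Proof of Proposition 4.2

Write $n=n_t$ and $m=m_t$. We first need posterior estimates that are uniform up to the boundary of $\Theta$.

**Lemma B.1.** *Under Assumption 1:*

*(a) $\mathbb E_{\mu_t}|\theta-m|^4\le Cn^{-2}$.*

*(b) Suppose $u$ is bounded and $b=(u^\top\Sigma(m)u)^{1/2}$ is bounded away from zero. Under $\mu_t$, the law of $\sqrt n\langle u,\theta-m\rangle$ is within $Cn^{-1/2}$ of that of $bZ$ in $W_1$. Consequently,*
$$
\mathcal R_t[\langle u,\xi_t-m\rangle]=\kappa bn^{-1/2}+O(n^{-1}).
$$

*(c) For $X,Y:\Xi\to\mathbb R$,*
$$
|\mathcal R_t[X+Y]-\mathcal R_t[X]-\mathbb E_mY|\le Cn^{-1/2}\max|Y|.
$$

*Proof.* First let $q=1$. Put $U=\langle u,\theta-m\rangle$ and $\tau=u^\top\Sigma(\theta)u/n$. The posterior density in $\eta$ decays exponentially, since $m$ is interior. Its logarithmic derivative in direction $u$ is $-nU$, and the derivative of $U$ in that direction is $n\tau$. Integration by parts gives, for $G\in C^1$,
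$$
\mathbb E[UG(U)]=\mathbb E[\tau G'(U)]. \tag{9}
$$
Since $0\le\tau\le C/n$, the choices $G(x)=x$ and $G(x)=x^3$ prove (a).

For each 1-Lipschitz $g$, Stein's equation $G'(x)-xG(x)=g(x)-\mathbb Eg(Z)$ has a solution with $|G'|\le1$ [22, Lemma 2.4]. Applying (9) to $G(\sqrt n\,U/b)$ gives
$$
W_1(\sqrt n\,U/b,\,Z)\le\mathbb E|1-n\tau/b^2|\le C\,\mathbb E|\theta-m|\le Cn^{-1/2},
$$
because $\Sigma$ is Lipschitz.

A general $q$ multiplies the density by $\tilde q=q/\mathbb Eq$. This factor is bounded, so (a) persists. Also $\|\tilde q-1\|_2\le Cn^{-1/2}$, because $q$ is Lipschitz. For 1-Lipschitz $g$ with $g(0)=0$, the Cauchy–Schwarz inequality shows that $\mathbb Eg(\sqrt n\,U)$ changes by at most $Cn^{-1/2}$. So the $W_1$ bound persists as well.

Subadditivity and (2) give $|\rho(X)-\rho(Y)|\le K\mathbb E|X-Y|$. By law invariance, $\rho$ is $K$-Lipschitz in $W_1$. Since $\mathbb E_\theta\xi=\theta$, this proves (b).

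For (c), use $-\mathcal R_t[-Y]\le\mathcal R_t[X+Y]-\mathcal R_t[X]\le\mathcal R_t[Y]$ and
$$
\mathcal R_t[\pm Y]\le\pm\mathbb E_mY+K\,\mathbb E_{\mu_t}|\mathbb E_\theta Y-\mathbb E_mY|.
$$
Then apply (a) and the Lipschitz continuity of $f$. ∎

Write $y=y_t$, $y'=y_{t+1}$, $\zeta=\langle\nabla H(m),\xi_t-m\rangle$ and $b=\sigma_H(m)$. Then $\mathbb E_m\zeta^2=b^2$. From $\nabla H=\nabla h/\sqrt{\sigma_h^2+h^2}+O(|h|)$ we obtain
$$
b^2=1+O(|y|/\sqrt n). \tag{10}
$$
Since $|y|\le\sqrt n$, equation (3) gives
$$
y'-y=\frac\zeta{\sqrt n}+\frac y{2n}+O(n^{-3/2})=O(n^{-1/2}).
$$

Let $G$ be $F$ or $\chi$. Let $D_G$ be the essential supremum of $|G'|+|G''|+|G'''|$ on an interval of radius $Cn^{-1/2}$ about $y$ that contains all values of $y'$. Expand $G(y')$ to second order, and apply Lemma B.1(c) to the term containing $\zeta^2$. This gives
$$
\mathcal R_t[G(y')]=G(y)+\frac{\mathcal R_t[G'(y)\zeta]}{\sqrt n}+\frac{yG'(y)+b^2G''(y)}{2n}+O\Big(\frac{(1+|y|)D_G}{n^{3/2}}\Big). \tag{11}
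$$

*Proof of (6).* We may assume that $n$ is large. If $|y|>\log n$, then $F(y)$, $F(y')$ and $\mathcal LF(y)$ are all $O(n^{-3})$, and (6) holds.

Suppose $|y|\le\log n$. Admissibility gives
$$
F(y')=F(y)\big(1+O(n^{-1/2}\log n)\big),\qquad D_F\le CF(y)\log^3n .
$$
By (10), Lemma B.1(b) applies to $u=\pm\nabla H(m)$. Hence
$$
\mathcal R_t[F'(y)\zeta]=|F'(y)|\big(\kappa bn^{-1/2}+O(n^{-1})\big).
$$
Substituting this and (10) into (11) proves (6) for $\omega=1$, with error $O(F(y)n^{-3/2}\log^4n)$.

For general $\omega$, write $F(y')\omega(m_{t+1})=\omega(m)F(y')+Y$. Then
$$
Y=\frac{F(y)}{n+1}\langle\nabla\omega(m),\xi_t-m\rangle+O\big(F(y)n^{-3/2}\log n\big).
$$
The first term has mean zero under $\mathbb E_m$ and size $O(F(y)/n)$. By Lemma B.1(c), adding $Y$ changes the risk by $O(F(y)n^{-3/2}\log n)$. This proves (6).

*Proof of (7).* We have $y\chi'/2=-\chi+\chi^2$ and $D_\chi\le C\chi(y)/(1+|y|)$. Also $b$ is bounded, and $\mathcal R_t[\pm\zeta]\le Cn^{-1/2}$ by Lemma B.1(c). Thus (11) gives
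$$
\mathcal R_t[\chi(y')]\le\chi(y)\Big[1-\frac1n+\frac C{n(1+|y|)}+\frac C{n^{3/2}}\Big].
$$
For large $n$ and for $|y|$ above a fixed constant, the bracket is at most $1-3/(4n)$. On the remaining compact interval, $F$ is bounded below. This proves (7). For fixed $F$, all constants depend on $\rho$ only through $K$. ∎

### B.4 Proof of Theorem 4.3

**Upper bound.** Put $M_t^\omega=n_t^{\nu/2}\psi(y_t)\omega(m_t)$. We have $(n+1)^{\nu/2}(1-\frac\nu{2n})=n^{\nu/2}(1+O(n^{-2}))$. So (6) and the eigenvalue equation give
$$
|\mathcal R_t[M^\omega_{t+1}]-M^\omega_t|\le Cn_t^{-5/4}(M_t^1+1). \tag{12}
$$
Take $\omega=1$ and iterate. Since $\sum_tn_t^{-5/4}<\infty$,
$$
\mathcal E_r[M_t^1+1]\le C(M_r^1+1)\le Cn_r^{\nu/2}\qquad(r\le t). \tag{13}
$$

Let $v_t=n_t^{\nu/2}\mathcal E_0[\chi(y_t)]$. Apply $\mathcal E_0$ to (7) with $F=\psi$, and use (13) and $\nu\le1$. For large $t$,
$$
v_{t+1}\le\Big(1-\frac1{4n_t}\Big)v_t+\frac C{n_t}.
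$$
Hence $v_t$ is bounded, that is,
$$
\mathcal E_0[\chi(y_t)]\le Cn_t^{-\nu/2}. \tag{14}
$$
This holds for every regular $h$, with or without an interior zero. The indicator in the theorem is at most $C\chi(y_t)$, so the upper bound follows.

**A localized lower bound.** Let $\theta^*$ be an interior zero of $h$. Let $B\subset\operatorname{int}\Theta$ be any closed ball centered at $\theta^*$ on which $\nabla h\ne0$. Choose a smooth $\omega$ with $0\le\omega\le\mathbf 1_B$ and $\omega(\theta^*)=1$.

We have $|\mathcal E_r[X]-\mathcal E_r[Y]|\le\mathcal E_r[|X-Y|]$. Summing (12) and using (13) therefore gives
$$
\mathcal E_r[M_t^\omega]\ge n_r^{\nu/2}\big(\psi(y_r)\omega(m_r)-Cn_r^{-1/4}\big)\qquad(r\le t).
$$
For each $r$, round $rf(\cdot;\theta^*)$ to integer counts with sum $r$. This yields a noise history with $|m_r-\theta^*|\le C/n_r$. Along these histories, $\psi(y_r)\omega(m_r)\to\psi(0)>0$.

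Fix $r$ so large that the right side above is at least one on that history. The history has positive Bayesian probability, $M_t^\omega\ge0$, and nested risk dominates expectation. Hence $\mathcal E_0[M_t^\omega]\ge c$ for all $t\ge r$.

Let $\Omega_t=\{m_t\in B,\ |y_t|\le L_0\}$. Then
$$
\psi(y_t)\omega(m_t)\le\psi(0)\mathbf 1_{\Omega_t}+\chi(y_t)\sup_{|y|>L_0}\frac{\psi(y)}{\chi(y)} .
$$
The supremum tends to zero as $L_0\to\infty$. By subadditivity and (14), we can fix $L_0$ so that, for all large $t$,
$$
\mathcal E_0[\mathbf 1_{\Omega_t}]\ge cn_t^{-\nu/2}. \tag{15}
$$

**Arbitrary $L$.** Put $r=\lfloor t/2\rfloor$ and condition on a history in $\Omega_r$. By Lemma B.1(a), the posterior gives mass at least $1/2$ to the set $|\theta-m_r|\le Cn_r^{-1/2}$. For such $\theta$,
$$
\sqrt{n_t}\,h(m_t)=\sqrt{n_t}\,h(m_r)+\frac1{\sqrt{n_t}}\sum_{j=r}^{t-1}\langle\nabla h(m_r),\xi_j-m_r\rangle+O\big(\sqrt{n_t}\,|m_t-m_r|^2\big).
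$$
Under $\mathbb E_\theta$, the remainder is $O(t^{-1/2})$ in $L^1$. The sum of the other terms has bounded mean, and its variance is bounded above and away from zero. The summands are bounded and i.i.d. By the Berry–Esseen theorem, $|\sqrt{n_t}\,h(m_t)|\le L$ has probability at least $c$ for large $t$, uniformly over these histories and parameters.

The nested risk of this event at stage $r$ is thus at least $c\mathbf 1_{\Omega_r}$. Now apply (15). ∎

### B.5 Proof of Theorem 4.4

**Upper bounds.** The plug-in action has $\Delta(s_t,a_t,m_t)=0$, so
$$
\Delta(s_t,a_t,\theta)\le C|\theta-m_t|.
$$
Since $\mathbb E_\theta|\theta-m_t|\le Cn_t^{-1/2}$ uniformly in $\theta$, this proves the upper bound in part 3.

The stage regret is zero unless some advantage $h\in\mathcal H$ of $\phi_t$ satisfies $h(\theta)<0\le h(m_t)$. In that case $|y_t^h|\le CU$, where $U=\sqrt{n_t}|\theta-m_t|$. Therefore
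$$
\Delta(s_t,a_t,\theta)\le CU(1+U^2)\,\Gamma_t,\qquad \Gamma_t=n_t^{-1/2}\sum_{h\in\mathcal H}\chi(y_t^h).
$$
By (2) and Lemma B.1(a), $\rho_{\mu_t}(\Delta(s_t,a_t,\theta))\le C\Gamma_t$. This bound does not involve the state. Subadditivity in (5) gives
$$
\max_sN_t\le C\Gamma_t+\mathcal R_t\big[\max_sN_{t+1}\big].
$$
Iterating and using (14),
$$
\operatorname{NReg}_T(\hat\pi)\le C\sum_{t<T}\mathcal E_0[\Gamma_t]\le C\sum_{t<T}n_t^{-(1+\nu)/2}. \tag{16}
$$
This is $O(T^\gamma)$. Applied with $\rho=\mathbb E$ and $\nu=1$, it bounds the Bayesian regret by $C\log T$. By (2), the static criterion is at most $K$ times that.

**Lower bounds.** We first find a boundary across which the optimal decision changes.

**Lemma B.2.** *Under the hypotheses of Theorem 4.4, there are $h\in\mathcal H$, an interior zero $\theta^*$ of $h$, and an open neighborhood $\mathcal O$ of $\theta^*$ with the following property. For each $M$ there is $c>0$ such that, if $k\ge1$ and $\theta_\pm\in\mathcal O$ satisfy*
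$$
\pm h(\theta_\pm)\ge k^{-1/2},\qquad|\theta_+-\theta_-|\le Mk^{-1/2},
$$
*then for every policy, every history at stage $r$, and $r<t\le r+k$,*
$$
\sum_\pm\mathbb E_{\theta_\pm}[\Delta(s_t,a_t,\theta_\pm)\mid\mathcal F_r]\ge ck^{-1/2}.
$$

*Proof.* By regularity, the zero sets of the functions in $\mathcal H$ are nowhere dense. Take an interior point outside all of them and a rule $\phi$ that is optimal there. The set
$$
G=\{\theta\in\operatorname{int}\Theta:\ h_{\phi,s,a}(\theta)>0\text{ for all }s\text{ and }a\ne\phi(s)\}
$$
is open and nonempty. It is not all of $\operatorname{int}\Theta$, since $\phi$ would then be optimal everywhere. So $G$ has boundary points in $\operatorname{int}\Theta$.

Among these points, choose $\theta^*$ where the fewest of the defining advantages vanish. Call the vanishing ones *active*. Near $\theta^*$ the others are bounded below by a positive constant. By minimality, all active advantages vanish at every boundary point of $G$ near $\theta^*$.

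Fix an active $h=h_{\phi,s^*,a^*}$. Choose local coordinates with $h$ as the first coordinate. Let $\mathcal O$ be a small coordinate cube around $\theta^*$, with closure in $\operatorname{int}\Theta$. The set $G\cap\mathcal O$ is nonempty, open and relatively closed in the connected set $\{h>0\}\cap\mathcal O$, so the two sets coincide.

Within $\mathcal O$, every active advantage thus vanishes on $\{h=0\}$ and is positive on $\{h>0\}$. Its gradient at $\theta^*$ is nonzero, so its derivative in the first coordinate is positive there. After shrinking $\mathcal O$,
$$
\Delta(s,a,\theta_+)=h_{\phi,s,a}(\theta_+)\ge c\,h(\theta_+)\ge ck^{-1/2}\qquad(a\ne\phi(s)). \tag{17}
$$

At $\theta_-$, switching $\phi(s^*)$ to $a^*$ lowers the gain by at least $\delta k^{-1/2}$, because all stationary probabilities are at least $\delta$. Now $\lambda^\phi-\lambda$ is the stationary average of $\Delta(s,\phi(s),\cdot)$. Hence some state $\bar s$ has $\Delta(\bar s,\phi(\bar s),\theta_-)\ge\delta k^{-1/2}$. With (17), this gives
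$$
\Delta(\bar s,a,\theta_+)+\Delta(\bar s,a,\theta_-)\ge ck^{-1/2}\quad\text{for every }a. \tag{18}
$$

Given $\mathcal F_r$ and $\xi_r,\dots,\xi_{t-1}$, the law of $(s_t,a_t)$ does not depend on $\theta$. It gives $s_t=\bar s$ probability at least $\delta$. Let $p_\pm$ be the laws of this noise sequence under $\theta_\pm$. Since $f$ is bounded below on $\mathcal O$,
$$
\mathrm{KL}(p_+\|p_-)\le Ck|\theta_+-\theta_-|^2\le CM^2 .
$$
The Bretagnolle–Huber inequality [23, Lemma 2.6] states that $\sum\min(p_+,p_-)\ge\frac12e^{-\mathrm{KL}(p_+\|p_-)}$. Integrating (18) against $\min(p_+,p_-)$ proves the lemma. ∎

For part 3, take $r=0$, $k=T$ and $\theta_\pm=\theta^*\pm CT^{-1/2}\nabla h(\theta^*)$ with $C$ large, and sum over $t$.

For parts 1 and 2, use (15) with this $h$ and a ball $B\subset\mathcal O$. Fix a history in $\Omega_r$, with $r$ large. By Taylor's formula and Lemma B.1(a,b), the posterior law of $\sqrt{n_r}\,h(\theta)$ is within $Cn_r^{-1/2}$ in $W_1$ of a normal law. That normal law has bounded mean, and variance bounded above and away from zero.

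Test against the functions $\min\{1,(\pm x-1)^+\}$, and use Lemma B.1(a) to discard distant parameters. For a large fixed $M$, each of the two sets
$$
\{\theta:\ \pm h(\theta)\ge n_r^{-1/2},\ |\theta-m_r|\le Mn_r^{-1/2}\}
$$
then has posterior mass at least $c$. Both sets lie in $\mathcal O$ for large $r$. Average Lemma B.2, with $k=n_r$, over pairs drawn from them. For every policy, under the Bayesian law,
$$
\mathbb E\Big[\sum_{r<t\le2r}\Delta(s_t,a_t,\theta)\,\Big|\,\mathcal F_r\Big]\ge c\sqrt r\,\mathbf 1_{\Omega_r}. \tag{19}
$$

Take $r=\lfloor(T-1)/2\rfloor$. Replacing $\rho$ by the expectation in (5) from stage $r$ onward gives $N_r\ge c\sqrt r\,\mathbf 1_{\Omega_r}$. Dropping the nonnegative earlier stage costs and using (15),
$$
\operatorname{NReg}_T(\pi)\ge c\sqrt r\,\mathcal E_0[\mathbf 1_{\Omega_r}]\ge cT^{(1-\nu)/2}.
$$
This proves part 1.

For part 2, construct $\Omega_r$ with $\rho=\mathbb E$, so that $\mathbb P(\Omega_r)\ge cr^{-1/2}$. By (19), each large dyadic block $(r,2r]$ contributes at least a constant to the Bayesian regret. There are of order $\log T$ such blocks, and the static criterion dominates the Bayesian regret. ∎

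### B.6 Proof of Theorem 4.5

**Part 1.** Let $e_t$ be the maximum of $\operatorname{sp}(V_t^*(\cdot,m)-w(\cdot,m))$ over the possible values $m$ of $m_t$. Then $e_T\le C$.

Fix $m=m_t$. Let $X_{s,a}(\xi_t)$ be the expression inside $\mathcal R_t$ in (4). Let $Y_{s,a}(\xi_t)$ be the same expression with $w(s',m)$ in place of $V^*_{t+1}(s',m_{t+1})$. Then $Y_{s,a}$ is bounded, and
$$
\bar Q(s,a):=\mathbb E_mY_{s,a}=\lambda(m)+w(s,m)+\Delta(s,a,m).
$$
By Assumption 2 and the Lipschitz continuity of $w$, for every value of $\xi_t$,
$$
X_{s,a}\le X_{s',a'}+(Y_{s,a}-Y_{s',a'})+(1-\delta)e_{t+1}+C/n_t .
$$
Apply $\mathcal R_t$ and Lemma B.1(c). The span of $Q_t-\bar Q$ over state-action pairs is then at most
$$
\varepsilon_t:=(1-\delta)e_{t+1}+Cn_t^{-1/2}.
$$
Minimizing over actions gives $e_t\le\varepsilon_t$. Hence $\varepsilon_t\le C(n_t^{-1/2}+(1-\delta)^{T-t})$.

Let $\hat a=\phi_t(s)$. For any other action $a$,
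$$
Q_t(s,\hat a,m)-Q_t(s,a,m)\le\varepsilon_t-\Delta(s,a,m)=\varepsilon_t-|h_{\phi_t,s,a}(m)| .
$$
Since $(Cn_t^{-1/2}-|h(m)|)^+\le C'n_t^{-1/2}\chi(y_t^h)$, it follows that
$$
Q_t(s,\hat a,m)-V^*_t(s,m)\le C\Gamma_t+C(1-\delta)^{T-t}.
$$
Put $G_t=\max_s(J_t^{\hat\pi}-V_t^*)$. Subadditivity and monotonicity give
$$
G_t\le C\Gamma_t+C(1-\delta)^{T-t}+\mathcal R_t[G_{t+1}].
$$
Therefore
$$
G_0\le C+C\sum_{t<T}\mathcal E_0[\Gamma_t], \tag{20}
$$
which is $O(T^\gamma)$ by (14).

**Part 2.** Here $\Theta=[-1,1]$, $n_0=2$, $m_0=0$ and $q=1$. Every $h\in\mathcal H$ is a nonzero multiple of $\theta$, so the assumptions hold. Put $D_t=\sum_{j<t}\xi_j=n_tm_t$. The plug-in action is $\operatorname{sgn}D_t$, with $\operatorname{sgn}0=1$.

For $D_t=x\ge0$, let $\ell_t(x)=-\rho_{\mu_t}(-\theta)\in[-1,1]$. The posterior increases stochastically with $x$, so $\ell_t$ is nondecreasing. Define a Markov chain $X_t$ with $X_0=0$. It moves from $0$ to $1$, and from $x\ge1$ to $x\pm1$ with probabilities $(1\pm\ell_t(x))/2$.

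If $W$ is nonincreasing, $u\ge0$ and $x=|D_t|$, then
$$
\mathcal R_t\big[-u\operatorname{sgn}(D_t)\xi_t+W(|D_{t+1}|)\big]=-u\ell_t(x)+\mathbb E[W(X_{t+1})\mid X_t=x]. \tag{21}
$$
Indeed, by symmetry we may take $D_t\ge0$. The argument of $\mathcal R_t$ then has the form $A-A'\xi_t$ with $A'\ge0$, and its risk is $A-A'\ell_t(x)$.

The conditional expectation in (21) is nonincreasing on the possible values of $X_t$. These values share a parity, and the chain moves from $x$ to at most $x+1$ and from $x+2$ to at least $x+1$.

We can therefore apply (21) inductively to any stakes $u_t(x)\in\{0,1\}$ for which $u_t\ell_t$ is nondecreasing. The value of such a policy is $-\sum_{t<T}\mathbb E[(u_t\ell_t)(X_t)]$. The plug-in policy has $u_t=1$. Comparing it with $u_t=\mathbf 1\{\ell_t>0\}$ gives
$$
J_0^{\hat\pi}-V_0^*\ge\sum_{t<T}\mathbb E\big[(-\ell_t(X_t))^+\big].
$$

By Lemma B.1(b), $\ell_t(x)\le-\kappa/(4\sqrt{n_t})$ when $x\le\kappa\sqrt{n_t}/2$ and $t$ is large. Iterating (21) with $u=0$, and then applying Theorem 4.3 to $h(\theta)=\theta$,
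$$
\mathbb P\big(X_t\le\kappa\sqrt{n_t}/2\big)=\mathcal E_0\big[\mathbf 1\{|m_t|\le\kappa/(2\sqrt{n_t})\}\big]\ge ct^{-\nu/2}.
$$
Each term with $t$ large is thus at least $ct^{-(1+\nu)/2}$, and the gap is at least $cT^\gamma$. Part 1 gives the matching upper bound. ∎

### B.7 Proof of Proposition 4.6

Fix $h\in\mathcal H$ and take $F(y)=e^{-y^2/2}$. At stage $t$, $\mathcal LF=-\frac12F+\kappa_t|y|F$. Also $(1+|y|)F\le C\chi$. Put
$$
p_t=\sqrt{n_t}\,\mathcal E_0[F(y_t)],\qquad v_t=\sqrt{n_t}\,\mathcal E_0[\chi(y_t)].
$$
The constants in Proposition 4.2 are uniform in $t$, since $K$ is common to all stages. For large $t$, (6) and (7) give
$$
p_{t+1}\le p_t+C\Big(\frac{\kappa_t}{n_t}+n_t^{-5/4}\Big)(v_t+1),\qquad
v_{t+1}\le\Big(1-\frac1{4n_t}\Big)v_t+\frac C{n_t}p_t .
$$
The second inequality implies $v_t\le C(1+\max_{j\le t}p_j)$. Substituting into the first and applying the discrete Grönwall inequality gives
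$$
v_t\le C\exp\Big(C\sum_{j<t}\kappa_j/n_j\Big).
$$
The first inequality of (16), and inequality (20), use the risk functionals only through coherence and (2). Both remain valid here. Since $\mathcal E_0[\Gamma_t]$ is at most $n_t^{-1}$ times the sum of $v_t$ over $h\in\mathcal H$, summing over $t<T$ completes the proof. ∎
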